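\documentclass[10pt,a4paper]{article}
\usepackage[top=1in, bottom=1in, left=1.2in, right=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}

\title{\textbf{A Short Proof of the A-Optimality of \\ Semi-regular Spanning Bipartite Block Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unknown effects on the edges of a complete bipartite graph are observed through their sums over chosen subgraphs.
Chisaki, Fuji-Hara and Miyamoto proved that a semi-regular spanning bipartite block design (SBBD) is A-optimum for this problem among the equally replicated designs with semi-regular blocks.
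We derive their theorem from one application of the Cauchy--Schwarz inequality, after subtracting a constant from every entry of the design matrix.
No spectral decomposition or generalized inverse is needed.
The proof uses no regularity of the competing design, so it gives A-optimality among all $(0,1)$-matrices with the same size and the same number of ones.
\\[0.3cm]
\textbf{Keywords.} spanning bipartite block design, A-optimality, variance balance, Cauchy--Schwarz inequality
\\[0.3cm]
\textbf{AMS classification.} 62K05, 62K10, 05B05
\end{abstract}

\section{Introduction}

Let $K_{v_1,v_2}$ be the complete bipartite graph with parts $V_1$ and $V_2$ of sizes $v_1,v_2\ge 2$, and let each edge $e_{ij}$, $i\in V_1$, $j\in V_2$, carry an unknown effect $\tau_{ij}$.
We read a vector indexed by the edges also as a $v_1\times v_2$ array.
The arrays whose row sums and column sums all vanish form a subspace $W$ of dimension
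\[
d=(v_1-1)(v_2-1).
\]
An experiment measures the total effect on each of $N$ subgraphs, and the model is
\begin{equation}\label{eq:model}
\by=X\btau+\boldsymbol{\epsilon},\qquad \btau\in W .
\end{equation}
Here the rows of the $N\times v_1v_2$ matrix $X$ are the $(0,1)$ incidence vectors of the subgraphs, and the errors are uncorrelated with mean $0$ and variance $\sigma^2$.
We want to choose $X$ so that the total variance of the least squares estimator of $\btau$ is smallest.

Chisaki, Fuji-Hara and Miyamoto \cite{CFM} introduced spanning bipartite block designs for this model, and gave further constructions in \cite{CFM2}.
Their main theorem \cite[Theorem 3.8]{CFM} says that a semi-regular SBBD is A-optimum in a class $\Omega$ of equally replicated designs with semi-regular blocks.
Their proof, the only one we know, has three parts.
The information matrix of an SBBD is split into four Kronecker products and its Moore--Penrose inverse is found.
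Two families of null vectors are exhibited for every member of $\Omega$.
Finally the information matrix of a competitor is diagonalized, and its eigenvalues are compared by means of their sum and the arithmetic--harmonic mean inequality.
The last part follows the classical method of Kiefer \cite{Kiefer58,Kiefer75}.

We work with the estimator itself and never form the information matrix of a competitor.
Subtract the density of ones from each entry of a design matrix, and call the result $Z$.
If $L\by$ is the estimator, then unbiasedness alone gives $d=\tr(LZ)\le\|L\|\,\|Z\|$.
The norm $\|Z\|$ depends only on the number of ones.
For a semi-regular SBBD, $L$ is a multiple of $Z^t$, so equality holds and $\|L\|$ is as small as possible.

The tools are old.
Applying the Cauchy--Schwarz inequality to an unbiasedness condition is the device behind the Cram\'er--Rao bound.
Its equality case here is a form of the fact that tight frames minimize the mean squared error, see \cite{GKK}; frames that become tight on a subspace once a constant component is removed appear in \cite{Scott}.
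An SBBD with constant block size is a rectangular design in the sense of Vartak \cite{Vartak}, and the number $\alpha$ below is a well-known eigenvalue of such designs.
Our contribution is to apply this device to the shifted matrix $Z$, which shortens the proof and enlarges the class of competitors at the same time.

Section 2 recalls the designs.
Section 3 proves variance balance and A-optimality, and then treats the case of equality.
Section 4 applies the result to the designs constructed in \cite{CFM}.

\section{Spanning Bipartite Block Designs}

The definition of an SBBD and the class $\Omega$ are taken from \cite{CFM}.
A \textit{design} is a list of $N$ subgraphs of $K_{v_1,v_2}$, called \textit{blocks}, and we identify it with its matrix $X$.
The $(e,e')$ entry of the \textit{information matrix} $X^tX$ counts the blocks that contain both edges $e$ and $e'$.

\begin{Definition}[SBBD, \cite{CFM}]
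A design is a \textit{spanning bipartite block design} with parameters $\Lambda=(\mu,\lambda_{12},\lambda_{21},\lambda_{22})$ if
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item the edges of each block cover $V_1\cup V_2$,
\item every edge lies in $\mu$ blocks,
\item two distinct edges meeting in $V_1$ lie in $\lambda_{12}$ common blocks,
\item two distinct edges meeting in $V_2$ lie in $\lambda_{21}$ common blocks,
\item two disjoint edges lie in $\lambda_{22}$ common blocks.
\end{enumerate}
A design satisfying (ii)--(v) is an SBBD$^*$.
\end{Definition}

A block is \textit{semi-regular} with degrees $k_1,k_2\ge1$ if it has $k_1$ edges at each point of $V_1$ and $k_2$ edges at each point of $V_2$. In that case $v_1k_1=v_2k_2$.
For fixed $N,\mu,k_1,k_2$, the class $\Omega$ consists of the designs with $N$ blocks such that
\begin{itemize}
\item[(C1)] every edge lies in $\mu$ blocks,
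\item[(C2)] every block is semi-regular with degrees $k_1,k_2$,
\item[(C3)] every elementary contrast $\tau_{ij}-\tau_{ij'}-\tau_{i'j}+\tau_{i'j'}$ is estimable.
\end{itemize}
A \textit{semi-regular SBBD} is an SBBD that belongs to $\Omega$.

The coefficient vectors of the elementary contrasts span $W$.
So (C3) says that $X\btau$ determines $\btau\in W$, that is, $X$ is injective on $W$.
We call any design with this property \textit{connected}.

\begin{Example}\label{ex:match}
The six perfect matchings of $K_{3,3}$ form a semi-regular SBBD with $k_1=k_2=1$ and $\Lambda=(2,0,0,1)$.
With the edges in lexicographic order,
\[
X=\left[\begin{array}{ccc|ccc|ccc}
1&0&0&0&1&0&0&0&1\\
0&1&0&0&0&1&1&0&0\\
0&0&1&1&0&0&0&1&0\\
1&0&0&0&0&1&0&1&0\\
0&1&0&1&0&0&0&0&1\\
0&0&1&0&1&0&1&0&0
\end{array}\right].
\]
\end{Example}

\section{Optimality}

For a vector or a matrix $M$, let $\|M\|^2$ be the sum of the squares of its entries.
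For a connected design $X$, the least squares estimator $\hat{\btau}$ is the unique minimizer of $\|\by-X\btau\|$ over $W$.
It satisfies the normal equations
\begin{equation}\label{eq:normal}
\bw^tX^tX\hat{\btau}=\bw^tX^t\by\qquad\text{for all }\bw\in W .
\end{equation}
It is linear in the data, say $\hat{\btau}=L_X\by$, and it recovers $\btau$ from error-free data. Thus
\begin{equation}\label{eq:unbiased}
L_X\by\in W\quad\text{for all }\by,\qquad L_XX\btau=\btau\quad\text{for all }\btau\in W .
\end{equation}

\begin{Definition}[A-optimum]\label{def:A}
Let $\bu_1,\ldots,\bu_d$ be any orthonormal basis of $W$.
The \textit{A-criterion} of a connected design $X$ is
\[
A(X)=\frac1{\sigma^2}\sum_{i=1}^d\Var(\bu_i^t\hat{\btau})=\sum_{i=1}^d\|\bu_i^tL_X\|^2=\|L_X\|^2 ,
\]
where the last equality holds because the columns of $L_X$ lie in $W$.
A design is \textit{A-optimum relative to} a class if it minimizes $A$ in that class.
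\end{Definition}

This total variance is the criterion of \cite{CFM}, where it is written in terms of eigenvalues; see Remark \ref{rem:eig}.

\subsection{Variance balance}

The next theorem contains \cite[Theorem 3.3]{CFM}, since the basic contrasts used there have unit vectors of $W$ as coefficients.

\begin{Theorem}\label{thm:vb}
Let $X$ be an SBBD$^*$ and put $\alpha=\mu-\lambda_{12}-\lambda_{21}+\lambda_{22}$.
Then $X$ is connected if and only if $\alpha>0$. In that case
\begin{equation}\label{eq:est}
\alpha\,\bw^t\hat{\btau}=(X\bw)^t\by\qquad\text{for all }\bw\in W ,
\end{equation}
and $\Var(\bw^t\hat{\btau})=\sigma^2/\alpha$ for every unit vector $\bw\in W$.
\end{Theorem}

\begin{proof}
Take $\bw\in W$ and a position $(i,j)$.
The other entries of row $i$ add up to $-w_{ij}$, and so do the other entries of column $j$.
All entries add up to $0$, so those outside this row and column add up to $w_{ij}$.
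By (ii)--(v),
\[
(X^tX\bw)_{ij}=\mu w_{ij}-\lambda_{12}w_{ij}-\lambda_{21}w_{ij}+\lambda_{22}w_{ij}=\alpha w_{ij}.
\]
Hence $\|X\bw\|^2=\alpha\|\bw\|^2$, which gives the first claim, and (\ref{eq:normal}) becomes (\ref{eq:est}).
For a unit vector $\bw$, the variance is then $\sigma^2\|X\bw\|^2/\alpha^2=\sigma^2/\alpha$.
\end{proof}

\subsection{Optimality of semi-regular SBBDs}

Let $\Xi$ be the class of all connected $N\times v_1v_2$ $(0,1)$-matrices with $\mu v_1v_2$ ones.
By (C1) and (C3), $\Omega\subseteq\Xi$.

\begin{Theorem}\label{thm:main}
A semi-regular SBBD $X$ satisfies $A(X)\le A(Y)$ for every $Y\in\Xi$.
In particular, it is A-optimum relative to $\Omega$.
\end{Theorem}

\begin{proof}
Put $p=k_1/v_2=k_2/v_1$.
For $Y\in\Xi$, let $Z_Y$ be obtained by subtracting $p$ from every entry of $Y$.
The entries of any $\bw\in W$ add up to $0$, so $Z_Y\bw=Y\bw$.
By (\ref{eq:unbiased}), the matrix $L_YZ_Y$ therefore fixes every vector of $W$ and has its image in $W$.
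So it is a projection onto $W$, not necessarily orthogonal, and its trace is $d$.
The Cauchy--Schwarz inequality for the entries of $L_Y$ and $Z_Y^t$ gives
\begin{equation}\label{eq:cs}
d=\tr(L_YZ_Y)\le\|L_Y\|\,\|Z_Y\| ,
\end{equation}
with equality if and only if $L_Y$ is a positive multiple of $Z_Y^t$.

Now consider $X$.
Each row of $Z_X$, read as an array, has row sums $k_1-pv_2=0$ and column sums $k_2-pv_1=0$, so it lies in $W$.
Hence $\alpha\hat{\btau}-Z_X^t\by$ lies in $W$.
This vector is also orthogonal to $W$, by (\ref{eq:est}) and $X\bw=Z_X\bw$, so it is zero.
Thus $L_X=Z_X^t/\alpha$, and $X$ attains equality in (\ref{eq:cs}).

Since $X$ and $Y$ have equally many ones, $Z_X$ and $Z_Y$ have the same entries up to order. Therefore
\[
\|L_X\|=\frac{d}{\|Z_X\|}=\frac{d}{\|Z_Y\|}\le\|L_Y\| .\qedhere
\]
\end{proof}

The proof also gives the estimator and the optimum value:
\[
\hat{\btau}=\frac1\alpha Z_X^t\by,\qquad A(X)=\frac d\alpha=\frac{d^2}{Nv_1v_2\,p(1-p)} .
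\]

\begin{Example}
In Example \ref{ex:match} we have $p=1/3$, $\alpha=3$ and $d=4$. For instance,
\[
\hat\tau_{11}=\tfrac13(y_1+y_4)-\tfrac19(y_1+\cdots+y_6).
\]
The value $A(X)=4/3$ is the minimum over all connected $6\times9$ $(0,1)$-matrices with $18$ ones.
\end{Example}

\begin{Remark}\label{rem:eig}
For $Y\in\Omega$, the criterion in \cite[Lemma 3.7]{CFM} is $\sum_{i=1}^d1/\alpha_i$, where $Y^tY\bu_i=\alpha_i\bu_i$ for an orthonormal basis $\bu_1,\ldots,\bu_d$ of $W$.
For such a basis $\alpha_i=\|Y\bu_i\|^2>0$, and the normal equations give $\bu_i^t\hat{\btau}=(Y\bu_i)^t\by/\alpha_i$, whose variance is $\sigma^2/\alpha_i$.
So $\sum_i1/\alpha_i=A(Y)$, and Theorem \ref{thm:main} includes \cite[Theorem 3.8]{CFM}.
(Such a basis exists because $Y^tY$ preserves $W$. Indeed, for $\bw\in W$ the entries of $Y\bw$ add up to $0$ by (C1), and then $Y^t(Y\bw)\in W$ by (C2).)
\end{Remark}

The equality case of (\ref{eq:cs}) also gives a converse.

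\begin{Corollary}
If $\Omega$ contains an SBBD $X$, then every design that is A-optimum relative to $\Omega$ is an SBBD with the same parameters as $X$.
\end{Corollary}

\begin{proof}
Let $Y\in\Omega$ and $A(Y)=A(X)$.
Then equality holds in (\ref{eq:cs}), so $L_Y=cZ_Y^t$ with $c>0$, and comparing norms with those for $X$ gives $c=1/\alpha$.
Now $Z_Y^tZ_Y/\alpha$ and $Z_X^tZ_X/\alpha$ are symmetric projections onto $W$, so they coincide.
By (C1), $Z_Y^tZ_Y$ and $Z_X^tZ_X$ arise from $Y^tY$ and $X^tX$ by adding $Np^2-2p\mu$ to every entry.
Hence $Y^tY=X^tX$, which is (ii)--(v) for $Y$. Condition (i) follows from (C2).
\end{proof}

\section{Application to a Construction of SBBDs}

We finish by evaluating the criterion for the designs of \cite[Theorems 4.6 and 4.10]{CFM}.
The construction and its parameters $\Lambda$ are due to that paper.

Let $H_1,\ldots,H_b$ be the blocks of a $(v,k,\lambda)$-BIBD.
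These are $k$-subsets of a $v$-set, $1\le k<v$, such that each point lies in $r$ of them and each pair of points in $\lambda$ of them; note that $r>\lambda$.
An ordered design $OD_\eta(b,b)$ is a list of $\eta b(b-1)$ permutations $\pi$ of $\{1,\ldots,b\}$ such that, for $i\ne i'$, the pair $(\pi(i),\pi(i'))$ equals each ordered pair of distinct symbols $\eta$ times.
If $b$ is a prime power, the maps $x\mapsto ax+c$, $a\neq0$, of the field of order $b$ form one with $\eta=1$.

\begin{Corollary}
The subgraphs $\{e_{ij}: j\in H_{\pi(i)}\}$ of $K_{b,v}$, one for each $\pi$ in the ordered design, form a semi-regular SBBD $X$.
It is A-optimum relative to $\Xi$, and
\[
A(X)=\frac{(b-1)(v-1)}{\eta b(r-\lambda)} .
\]
\end{Corollary}

\begin{proof}
Each subgraph is semi-regular with degrees $k$ and $r$.
For fixed $i$, each symbol occurs $\eta(b-1)$ times as $\pi(i)$, so $\mu=\eta(b-1)r$ and $\lambda_{12}=\eta(b-1)\lambda$.
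The number of pairs $(x,x')$ with $x\ne x'$, $j\in H_x$ and $j'\in H_{x'}$ is $r^2-r$ if $j=j'$, and $r^2-\lambda$ otherwise.
So $\lambda_{21}=\eta(r^2-r)$ and $\lambda_{22}=\eta(r^2-\lambda)$.
Then $\alpha=\eta b(r-\lambda)>0$, so $X$ is connected by Theorem \ref{thm:vb}, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{Example}
The Fano plane and the affine maps of the field of order $7$ give $42$ blocks in $K_{7,7}$, with $\Lambda=(18,6,6,8)$ and $\alpha=14$.
No connected $42\times49$ $(0,1)$-matrix with $882$ ones has an A-criterion below the value $18/7$ of this design.
\end{Example}

\end{document}
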